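\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Limits of Pricing and Linear Referrals\\ on General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leduc, Jackson and Johari use a mean-field approximation to show how two prices and a per-friend referral reward can steer social learning. We study their exact two-period game, in which consumers observe only their own degrees, keeping the late price below the product's value. We construct connected networks with degrees at most $\Delta$ on which, under every such policy and in every equilibrium, at most a fraction $(2+o(1))\ln\ln\Delta/\ln\Delta$ of consumers buy after learning from a friend. Yet almost all of them could. Menus of prices and referral rates do not help. The bound is tight up to the factor $2$: on every network without isolated consumers, some policy has an equilibrium reaching $(1-o(1))\ln\ln\Delta/\ln\Delta$. When early adoption has nonnegative expected value, the best policy on our networks earns asymptotically no more than selling to everyone at once. On the same networks, capping the reward or paying one referrer per sale recovers nearly the full value of the market.

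\medskip
\noindent{\bf Keywords}: Network Games, Social Learning, Referral Incentives, Dynamic Pricing, Worst-Case Analysis.

\noindent{\bf JEL Codes}: D85, D42, C72, L12
\end{abstract}

\section{Introduction}

In this paper, we ask how much a monopolist can be sure to gain from discounts and referral rewards when consumers learn about a product from their friends. The seller of a good product would like a few consumers to try it early, and the rest to buy at a high price once they have heard that it works. She cannot assign these roles. She posts the same terms to everybody, and each consumer chooses when to buy.

\citet{LJJ}, henceforth LJJ, give the seller three instruments: an early price, a late price, and a reward to an early adopter for each friend who buys later. They formulate the game on a finite network, note that it is intractable there, and solve a mean-field version. In that version the instruments complement each other. Prices alone are optimal on regular networks. Where a few hubs hold almost all the links, prices alone fail, but referrals capture nearly the whole market. One might hope that the three instruments together do reasonably well on every network.

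We show that they do not, and we find the order of the loss. Consumers observe only their own degrees, which lie between $1$ and $\Delta$, and the late price is below the value of a good product. The seller knows the network, tailors her policy to it, and selects her favorite Bayesian equilibrium. In the worst case, the largest fraction of consumers she can get to buy late lies between
\[
(1-o(1))\,\frac{\ln\ln\Delta}{\ln\Delta}
\qquad\text{and}\qquad
(2+o(1))\,\frac{\ln\ln\Delta}{\ln\Delta}.
\]
The networks behind the second bound are connected and have size polynomial in $\Delta$. On them, assigning roles by degree would make almost everyone a late buyer. The bound survives if the seller offers a menu of early prices and referral rates.

To translate this into profit, let $A$ be what a late buyer would pay for a product known to be good, and let $\bar A<A$ be what an uninformed early buyer would pay. Suppose that $\bar A\ge0$. Selling to everybody early earns $\bar A$ per consumer. On our networks the best policy earns $\bar A+o(1)$, while assigning roles earns $A-o(1)$. LJJ's Proposition~7 exhibits this gap for prices alone and closes it with referrals. Here referrals leave it open.

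We also locate the cause. If the degrees of a consumer's friends are independent given her own, however assortative the network, the seller can get at least one fifth of the market to buy late in some equilibrium. So the failure requires dependence \emph{among} the friends. It also depends on the payment rule. Every fixed, nondecreasing, unbounded reward schedule fails on some network. On our networks, a cap or a single payment per sale restores nearly full late adoption.

The closest work is LJJ. Their appendix checks the mean-field approximation on complete graphs and stars and discusses degree affiliation informally. Our results do not contradict their theorems, and we know of no earlier worst-case bounds for their finite game. The information structure comes from \citet{GGJVY}. \citet{Sadler} finds other qualitative differences between mean-field and discrete models of diffusion. \citet{LSV} bound the loss from linear and threshold payments in a model with costly referrals, and \citet{CPR} study bonuses for which referrers compete. \citet{Neoh} prove an impossibility result for menus in budgeted recruitment. These last three papers concern the incentive to refer, whereas the obstacle here is the choice of who experiments and who waits.

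Our proofs borrow some standard ideas. Spreading demand over many scales is the usual way to defeat a single price \citep[e.g.,][]{Guruswami}. The work here is to make each scale resist all combinations of the instruments, in all equilibria. The matching guarantee selects an equilibrium by maximizing a potential \citep{MS,Anshelevich}. It also uses a Bayesian analogue of the observation of \citet{BK} that specialized providers of a local public good form an independent set.

Section~\ref{sec:model} sets up the game. Section~\ref{sec:main} gives the construction, the matching guarantee and the role of dependence. Section~\ref{sec:ext} treats other payment rules, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{The Adoption Game on a General Network}\label{sec:model}

\subsection{Networks and Information}

A \emph{network} is a commonly known probability distribution over simple graphs on $n$ vertices, with all degrees in $\{1,\dots,\Delta\}$. It may be a single graph. The $n$ agents are assigned to the vertices by an independent, uniformly random bijection, and each observes only her own degree. Let $f(d)$ be the probability that an agent has degree $d$.

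A \emph{type} is a pair $\tau=(i,d)$ of an agent and a degree with $f(d)>0$. It has weight $w_\tau=f(d)/n$, so the weights sum to one. A \emph{profile} $x$ gives the probability $x_\tau$ that each type waits rather than adopting early. Agents randomize independently. A profile is \emph{anonymous} if $x_{(i,d)}$ depends only on $d$. We do not require equilibria to be anonymous. For type $\tau$, write
\[
W_\tau=\mathbb E[\text{number of neighbors who wait}],\qquad
U_\tau=\mathbb P(\text{all neighbors wait}).
\]
Neither quantity depends on the agent's own strategy.

\subsection{Pricing Policies and Equilibrium}

Payoffs are those of LJJ. Consumers believe that the product is good with probability $p\in(0,1)$. As in LJJ's pooling equilibrium, the policy leaves this belief unchanged. Early adoption has expected consumption value $\bar A$, and late adoption of a good product has value $A>0$. In LJJ's notation, $\bar A=p(A_0^H+A_1^H)+(1-p)A_0^L$ and $A=A_1^H$. Their assumptions imply that $\bar A<pA$ and that nobody buys late without knowing the product to be good. An agent who waits learns the quality exactly when some neighbor adopts early.

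\begin{definition}[Policies and menus]
A \emph{policy} consists of an early price $P_0\in\mathbb R$, a late price $P_1\in[0,A)$, and a reward $\eta\ge0$ paid to an early adopter for each neighbor who buys late. A \emph{menu} consists of one such late price and a finite list of pairs $(P_0,\eta)$, from which each early adopter chooses when she buys.
\end{definition}

The restriction $P_1<A$ follows LJJ (Section~5.1), who allow $P_1=A$ only as a limit from below. Without it, the policy $(\bar A,A,0)$ would make all payoffs zero and every profile an equilibrium. A price above $A$ yields no late sales.

Under a policy, the expected payoffs of type $\tau$ are
\begin{equation}\label{eq:payoffs}
\Pi^{\rm adopt}_\tau=\bar A-P_0+p\eta W_\tau,
\qquad
\Pi^{\rm defer}_\tau=p(A-P_1)(1-U_\tau).
\end{equation}
Under a menu, the first expression is maximized over the listed pairs. A profile is an \emph{equilibrium} if every type uses only actions of maximal payoff. It is \emph{strict} if each type has a unique such action.

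\subsection{Profit and Late Adoption}

When the product is good, the expected fractions of early and late adopters are
\[
\beta(x)=\sum_\tau w_\tau(1-x_\tau),\qquad
\gamma(x)=\sum_\tau w_\tau x_\tau(1-U_\tau).
\]
Profit is the good seller's expected revenue per consumer, net of rewards. For a given network, let $\hat\pi$ and $\hat\gamma$ be the suprema of profit and of $\gamma$ over all policies and all their equilibria.

\begin{proposition}[Profit and late adoption]\label{pr:profit}
In any equilibrium $x$ of any menu, profit is at most $\bar A\beta(x)+A\gamma(x)$. If $\bar A\ge0$, then
\[
\max\{\bar A,\,A\hat\gamma\}\le\hat\pi\le\bar A+A\hat\gamma .
\]
\end{proposition}

Our benchmark is a seller who observes degrees, decides on that basis in which period each consumer may buy, and charges the full expected value. She earns
\[
\pi^{\deg}=\max\{\bar A\beta(x)+A\gamma(x): x\text{ anonymous}\}\le A .
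\]

\section{Profit Maximization in the Worst Case}\label{sec:main}

\subsection{A Network on Which Every Policy Fails}\label{sec:construction}

Fix integers $m\ge1$, $r\ge10$ and $R\ge8r$. For $j=1,\dots,m$, set
\[
d_j=2R^j,\qquad h_j=4rd_j,\qquad N=2h_m^2 .
\]
Then $d_1<h_1<d_2<\dots<h_m\le R^{m+1}$. The graph $G(m,r,R)$ has $m$ blocks of equal size. Block $j$ contains three kinds of vertices.
\begin{itemize}
\item There are $N$ \emph{hubs}, indexed by $\mathbb Z_N$. Hub $a$ is linked to hubs $a\pm1,\dots,a\pm 3rd_j/2$.
\item There are $rN$ \emph{followers}, $r$ for each $a\in\mathbb Z_N$. These $r$ followers are each linked to hubs $a+1,\dots,a+d_j$.
\item There are $N$ \emph{peers}, indexed by $\mathbb Z_N$. Peer $a$ is linked to peers $a\pm1,\dots,a\pm d_j/2$.
\end{itemize}
A hub is linked to $3rd_j$ hubs and $rd_j$ followers, so it has degree $h_j$. Followers and peers both have degree $d_j$.

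To connect the graph, arrange the $2m$ groups of hubs and of peers in a cycle. In each group, delete the link $\{0,1\}$ and link vertex $1$ to vertex $0$ of the next group. This preserves all degrees. Each group still contains a spanning path, so the resulting graph is connected. It has $n=m(r+2)N$ vertices.

\begin{theorem}[Failure of prices and linear referrals]\label{th:lower}
On $G(m,r,R)$:
\begin{itemize}
\item[(i)] the anonymous profile in which exactly the hubs adopt early has $\gamma\ge1-2/r$;
\item[(ii)] every equilibrium of every menu, and hence of every policy, has
\[
\gamma\le\frac1m\Big(1+\frac{16r^2}{R-1}\Big)+\frac4r .
\]
\end{itemize}
\end{theorem}

Part (ii) says that the seller can serve essentially one block. To serve block $j$, she needs some of its hubs to adopt while some of its followers wait. A discount cannot arrange this, because a hub has more hub friends than a follower and is even better placed to free-ride. The referral reward must therefore be strong enough to matter to an agent with at most $h_j$ referrals.

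Now consider a follower in a higher block. If the hubs there adopt early, she has nobody to refer. But she cannot tell that she is a follower. With small probability she is a peer, and then all her friends have her own degree. If many such agents wait, the reward in this unlikely event is so large that she prefers to buy early. The reward needed in one block thus drives the higher blocks out of the late market.

\subsection{A Matching Guarantee}

\begin{theorem}[Guarantee on every network]\label{th:upper}
Let $\Delta$ be sufficiently large, and put $\Lambda=\ln\Delta$ and $\lambda=\ln\ln\Delta$. On every network with degrees in $\{1,\dots,\Delta\}$,
\[
\hat\gamma\ \ge\ \frac{\lambda-3\ln\lambda-4}{\Lambda+\lambda}.
\]
\end{theorem}

The idea is that a failure of discounts shows where referrals will work. Offer a discount under which an agent adopts early only if she is unlikely to be informed. If this produces few late sales, then almost everyone adopts early, and the early adopters are rarely linked to one another. They are therefore good candidates to \emph{wait} under a referral policy, since waiting would cost them few referrals. One reward can exploit this over a range of degrees whose endpoints differ by a factor of nearly $\ln\Delta$. About $\ln\Delta/\ln\ln\Delta$ such ranges cover the population.

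\begin{corollary}[Worst-case adoption and profit]\label{cor:main}
Let $\ell(\Delta)=\ln\ln\Delta/\ln\Delta$, and take infima over networks with degrees in $\{1,\dots,\Delta\}$. As $\Delta\to\infty$,
\[
(1-o(1))\,\ell(\Delta)\le\inf\hat\gamma\le(2+o(1))\,\ell(\Delta).
\]
If $\bar A\ge0$, then, uniformly in the payoff parameters,
\[
\max\Big\{\frac{\bar A}{A},\,(1-o(1))\,\ell(\Delta)\Big\}
\le\inf\frac{\hat\pi}{\pi^{\deg}}
\le\frac{\bar A}{A}+(2+o(1))\,\ell(\Delta).
\]
The upper bounds hold even with menus, on connected graphs with $O(\Delta^2\ln^2\Delta)$ vertices whose minimum degree tends to infinity.
\end{corollary}

With no bound on degrees, the worst-case profit ratio is thus exactly $\bar A/A$. For the parameters of LJJ's numerical examples, this is $6/20$. When $\bar A=0$, the ratio vanishes at the rate $\Theta(\ell(\Delta))$. On regular networks, LJJ's Theorem~3 shows that profit tends to $A$ as the degree grows. The corollary shows that giving everyone many friends is not enough for that conclusion.

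\subsection{The Role of Dependence Among Neighbors}

LJJ's mean-field assumption on degrees has two parts. The degree of a neighbor is independent of one's own, and the degrees of different neighbors are independent of each other. The second part alone, even in approximate form, gives a constant guarantee.

\begin{definition}[Nearly independent neighbors]
A network has \emph{nearly independent neighbors} if, for each $d$ with $f(d)>0$, the multiset of degrees of a degree-$d$ agent's neighbors is within total variation distance $1/(40\Delta)$ of the multiset formed by $d$ independent random degrees. Their laws may differ and may depend on $d$.
\end{definition}

This includes independent draws from an arbitrary conditional degree distribution, whether affiliation is positive, negative or neither.

\begin{proposition}[Constant guarantee]\label{pr:indep}
On every network with nearly independent neighbors, $\hat\gamma\ge1/5$. The constant cannot be raised above $1/4$.
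\end{proposition}

In $G(m,r,R)$, by contrast, the friends of a degree-$d_j$ agent are either all hubs or, apart from the connecting links, all peers.

\section{Model Extensions}\label{sec:ext}

\subsection{Unbounded Reward Schedules}

Let $g:\{0,1,\dots\}\to[0,\infty)$ be nondecreasing, with $g(0)=0$. Suppose that an early adopter with $X$ late-buying neighbors receives $\eta g(X)$. The seller still tailors $(P_0,P_1,\eta)$ to the network, but the shape $g$ is fixed in advance.

\begin{proposition}[Unbounded schedules]\label{pr:unbounded}
For every unbounded $g$ and every $\varepsilon>0$, there is a connected graph on which some anonymous profile has $\gamma\ge1-\varepsilon$, while every equilibrium of every policy has $\gamma\le\varepsilon$.
\end{proposition}

Diminishing rewards, such as $g(X)=\sqrt X$ or $g(X)=\ln(1+X)$, therefore give no positive guarantee.

\subsection{Caps and Single Payments}

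LJJ mention two other rules. One pays for at most $K$ referrals, as in \citet{LSV}. The other makes one payment per late sale, to a uniformly chosen early-adopting neighbor of the buyer. LJJ expect the second rule to leave their conclusions qualitatively unchanged. Outside the mean field, either rule can move late adoption from almost nobody to almost everybody.

\begin{proposition}[Two remedies]\label{pr:remedy}
On $G(m,r,R)$:
\begin{itemize}
\item[(i)] with any cap $1\le K\le R$, some policy has a strict equilibrium with $\gamma\ge1-2/r$;
\item[(ii)] with one payment per late sale, some policy has $\gamma\ge1-4/r$ in every equilibrium.
\end{itemize}
In both cases the policy can be chosen so that profit in these equilibria is arbitrarily close to $\bar A\beta+A\gamma$.
\end{proposition}

A cap limits the prize in the unlikely event of being a peer. A single payment makes early-adopting peers share that prize, so it cannot draw many agents into the first period.

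\section{Conclusion}\label{sec:concl}

When consumers observe only their degrees, two prices and a linear referral reward secure late adoption of order $\ln\ln\Delta/\ln\Delta$ in the best equilibrium, and no more in the worst case. The loss remains although the seller knows the network and selects the equilibrium. It arises because an unbounded reward makes consumers respond to unlikely neighborhoods, which the mean-field approximation omits.

These are asymptotic worst-case results. The rate decays slowly and the example needs very large degrees, so we make no claim about the size of the loss in observed networks. We have not determined the leading constant, which lies between $1$ and $2$. For fixed $\bar A>0$ we have found the limit of the worst-case profit ratio, but only an upper bound on its distance from that limit.

\section{Appendix}

\subsection{Proofs of the Profit Bounds and the Impossibility Theorem}

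\begin{proof}[Proof of Proposition \ref{pr:profit}]
Waiting has nonnegative payoff. Hence a type that adopts early under the pair $(P_0,\eta)$ has
\[
P_0-\eta W_\tau\le P_0-p\eta W_\tau\le\bar A .
\]
The left side is her expected net payment to the good seller. A late adopter pays less than $A$. This gives both upper bounds.

Next, let $x$ be an equilibrium of $(P_0,P_1,\eta)$. For $s\in(0,1]$, the policy
\[
\big(\bar A+s(P_0-\bar A),\ A-s(A-P_1),\ s\eta\big)
\]
multiplies both payoffs in \eqref{eq:payoffs} by $s$, so $x$ remains an equilibrium. As $s\to0$, profit tends to $\bar A\beta(x)+A\gamma(x)$. If $\bar A\ge0$, this gives $\hat\pi\ge A\hat\gamma$. Universal early adoption is an equilibrium of $(\bar A-pA,0,0)$, so the same scaling gives $\hat\pi\ge\bar A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Hubs are identified by their degrees, every follower is linked to a hub, and followers form a fraction $r/(r+2)$ of the vertices. This proves (i).

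For (ii), fix a menu and an equilibrium $x$. Let $b=p(A-P_1)>0$ and
\[
\varphi(W)=\max_{(P_0,\eta)}\{\bar A-P_0+p\eta W\}-b ,
\]
with the maximum taken over the menu. The function $\varphi$ is convex and nondecreasing, and
\begin{equation}\label{eq:adv}
\Pi^{\rm adopt}_\tau-\Pi^{\rm defer}_\tau=\varphi(W_\tau)+bU_\tau .
\end{equation}

\emph{Step 1: Sampling estimates.} Put
\[
\bar x_j=\frac1n\sum_i x_{(i,d_j)},\quad
\bar y_j=\frac1n\sum_i x_{(i,h_j)},\quad
\xi=\frac{h_m}{n},\quad
z_j=\min\{1,\bar y_j+\xi\}.
\]
The choice of $N$ gives $\xi\le\xi d_j\le1/(2r)$ for all $j$.

Condition on the agent at a given vertex, and reveal the occupants and actions of its neighbors one at a time. At each step at most $h_m$ agents have been placed, and the next occupant is uniform among the rest. Deleting at most $h_m$ of $n$ numbers in $[0,1]$ changes their average by at most $\xi$. So, whatever has been revealed, a neighbor of degree $d_j$ waits with probability at least $\bar x_j-\xi$. A neighbor of degree $h_j$ waits with probability in $[z_j-2\xi,z_j]$.

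Call a peer \emph{intact} if its index is not $0$ or $1$. All its neighbors are peers of its own block. An agent of degree $d_j$ is a follower with probability $r/(r+1)$. She is an intact peer with probability $(N-2)/((r+1)N)\ge1/(2r)$.

Call block $j$ \emph{active} if $\bar x_j\ge1/r$ and $z_j^{d_j}\le1-1/r$.

\medskip
\emph{Step 2: In an inactive block, each follower adopts late with probability at most $2/r$.} If $\bar x_j<1/r$, she waits with probability less than $1/r$. Otherwise $z_j^{d_j}>1-1/r$, and all her neighbors wait with probability at least
\[
\max\{0,z_j-2\xi\}^{d_j}\ge z_j^{d_j}-2\xi d_j\ge1-2/r .
\]

\emph{Step 3: If block $j$ is active, then $U_\sigma>2U_\tau$ for every type $\sigma$ of degree $d_j$ and every type $\tau$ of degree $h_j$.} Write $d=d_j$, $z=z_j$ and $u=z^d\le1-1/r$. Each hub has at least $3rd-1\ge(2r+1)d$ hub neighbors in its block, so
\[
U_\tau\le u^{2r+1}.
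\]
Suppose first that $z\ge1/2$. Then $u>0$ and $z-2\xi\ge z(1-4\xi)$. The event of being a follower gives
\[
U_\sigma\ge\frac r{r+1}\,u\,(1-4\xi d)\ge\frac{r-2}{r+1}\,u\ge\frac u2 ,
\]
whereas $U_\tau\le u(1-1/r)^{2r}\le e^{-2}u<u/4$.

Suppose instead that $z<1/2$. Then $2U_\tau\le2\cdot2^{-(2r+1)d}\le4^{-rd}$. Since $\bar x_j-\xi\ge1/(2r)$, the event of being an intact peer gives
\[
U_\sigma\ge(2r)^{-(d+1)}\ge(4r^2)^{-d}>4^{-rd}.
\]

\emph{Step 4: If block $j$ is active, every type in the network that waits with positive probability has $W<2h_j$.} Activity implies $\bar x_j>0$ and $\bar y_j<1$. So some type $\sigma$ of degree $d_j$ waits with positive probability, and some type $\tau$ of degree $h_j$ adopts early with positive probability. By monotonicity of $\varphi$, \eqref{eq:adv} and Step~3,
\[
\varphi(h_j)\ge\varphi(W_\tau)\ge-bU_\tau>-\tfrac12bU_\sigma\ge\tfrac12\varphi(W_\sigma)\ge\tfrac12\varphi(0).
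\]
Convexity now gives $\varphi(2h_j)\ge2\varphi(h_j)-\varphi(0)>0$. By \eqref{eq:adv}, a type with $W\ge2h_j$ strictly prefers to adopt early.

\medskip
\emph{Step 5: Summing over blocks.} Hubs and peers form a fraction less than $2/r$ of the vertices. If no block is active, Step~2 gives $\gamma\le4/r$.

Otherwise let $j$ be the lowest active block, and let $l>j$. By the event of being an intact peer, every type of degree $d_l$ has $W\ge d_l(\bar x_l-\xi)/(2r)$. If $\bar x_l>0$, one of these types waits with positive probability, and Step~4 yields
\[
\bar x_l\le\xi+\frac{4rh_j}{d_l}\le\frac2r+16r^2R^{j-l}.
\]
This also holds if $\bar x_l=0$. A follower therefore adopts late with probability at most $2/r$ below block $j$, at most $1$ in block $j$, and at most $2/r+16r^2R^{j-l}$ in block $l>j$. The average over blocks is at most
\[
\frac2r+\frac1m\Big(1+\frac{16r^2}{R-1}\Big).
\]
Adding $2/r$ for hubs and peers completes the proof.
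\end{proof}

\subsection{Proofs of the Guarantees}

We use one lemma about discounts and one about referrals. Both hold on every network.

\begin{lemma}[Discounts]\label{le:discount}
For each $t\in(0,1)$ there is an anonymous profile, with early-adoption probabilities $\mu(d)$, such that
\[
\sum_d f(d)\mu(d)\ge1-\hat\gamma/t ,
\]
and, under this profile, $1-U_d\le t$ whenever $\mu(d)>0$.
\end{lemma}

\begin{proof}
Under the policy $(\bar A-tpA,0,0)$, adopting early pays $pAt$ and waiting pays $pA(1-U_\tau)$. For anonymous profiles, $U_\tau=U_d$ depends only on the degree and is continuous in $\mu$. Kakutani's theorem gives an anonymous equilibrium. In it, $\mu(d)>0$ implies $1-U_d\le t$, and $\mu(d)<1$ implies $1-U_d\ge t$. The latter gives $\hat\gamma\ge t\sum_df(d)(1-\mu(d))$.
\end{proof}

For $k>0$, define
\begin{align*}
\Psi_k(x)&=\frac1n\,\mathbb E\Big[\#\{\text{agents who wait}\}-\frac1k\#\{\text{links with both ends waiting}\}\Big]\\
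&=\sum_\tau w_\tau x_\tau\Big(1-\frac{W_\tau}{2k}\Big).
\end{align*}
Call $k$ \emph{generic} if it is neither one of $1,\dots,\Delta$ nor the value of any $W_\tau$ at a pure profile. This excludes finitely many numbers.

\begin{lemma}[Referrals]\label{le:referral}
For generic $k$, some pure profile $x^k$ maximizes $\Psi_k$ over all profiles and is a strict equilibrium of some policy. In $x^k$, a type waits if and only if $W_\tau<k$.
\end{lemma}

\begin{proof}
By the first expression, $\Psi_k$ is affine in each coordinate $x_\tau$, with slope $w_\tau(1-W_\tau/k)$. Its maximum is therefore attained at a pure profile $x^k$. No slope vanishes there, so waiting types have $W_\tau<k$ and the others have $W_\tau>k$. Take $\eta=1$ and $P_0=\bar A+pk$. Then
\[
\Pi^{\rm adopt}_\tau-\Pi^{\rm defer}_\tau=p\big[(W_\tau-k)-(A-P_1)(1-U_\tau)\big].
\]
Choose $P_1\in[0,A)$ with $A-P_1<\min_\tau|W_\tau-k|$. The difference then has the sign of $W_\tau-k$ for every type.
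\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We may assume $\hat\gamma\le\lambda/\Lambda$, since otherwise the claim holds. Set $t=\lambda^2/\Lambda$ and $T=\Lambda/\lambda^3$. For large $\Delta$ we have $t<1<T$ and $\lambda>1$. Take $\mu$ from Lemma~\ref{le:discount}. Let $Y_d$ be the expected number of early-adopting neighbors of a degree-$d$ agent under $\mu$. Since $Y_d\le d(1-U_d)$,
\begin{equation}\label{eq:sparse}
\sum_df(d)\mu(d)\ge1-\frac1\lambda,\qquad Y_d\le td\quad\text{whenever }\mu(d)>0 .
\end{equation}

\emph{Step 1: An upper bound on the potential.} Fix a generic $k$. Call degrees below $k$ \emph{low} and degrees above $k$ \emph{high}. Let $F=\sum_{d<k}f(d)$, and let $nE_0$ be the expected number of links between two low agents. Every low type has $W_\tau<k$ and so waits in $x^k$. If $M$ is the total weight of the high types that wait in $x^k$, then
\[
\Psi_k(x^k)\le F+M-E_0/k .
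\]

\emph{Step 2: A comparison profile.} Define $x'$ as follows. Low agents wait, agents of degree $d\in(k,Tk]$ \emph{wait} with probability $\mu(d)$, and all others adopt early. The waiting high agents have weight
\[
c(k)=\sum_{k<d\le Tk}f(d)\mu(d).
\]
We bound the expected number of links with both ends waiting, divided by $n$. Links with two low ends contribute $E_0$. Links with one low end contribute at most $\sum_{d<k}f(d)d$. An agent of degree $d$ expects at most $Y_d$ waiting high neighbors. By \eqref{eq:sparse}, links with two high ends thus contribute at most
\[
\frac12\sum_{k<d\le Tk}f(d)\mu(d)Y_d\le\frac{tTk}{2}\,c(k)=\frac{k\,c(k)}{2\lambda}.
\]
Hence
\[
\Psi_k(x')\ge F-\frac{E_0}{k}+\Big(1-\frac1{2\lambda}\Big)c(k)-\sum_{d<k}f(d)\frac dk .
\]
Since $\Psi_k(x^k)\ge\Psi_k(x')$, Step~1 gives
\[
M\ge\Big(1-\frac1{2\lambda}\Big)c(k)-\sum_{d<k}f(d)\frac dk .
\]

\emph{Step 3: From waiting to late adoption.} A high type of degree $d$ that waits in $x^k$ has $U_\tau\le W_\tau/d<k/d$. So $\gamma(x^k)\ge M-\sum_{d>k}f(d)k/d$. As $x^k$ is an equilibrium of some policy,
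\begin{equation}\label{eq:scale}
\hat\gamma\ge\Big(1-\frac1{2\lambda}\Big)c(k)-\sum_df(d)\min\Big\{\frac dk,\frac kd\Big\}.
\end{equation}

\emph{Step 4: Averaging over scales.} Inequality \eqref{eq:scale} holds for all but finitely many $k$. Integrate it against $dk/k$ over $[1/T,\Delta]$. A degree $d$ contributes to $c(k)$ exactly when $k\in[d/T,d)$, so
\[
\int_{1/T}^{\Delta}c(k)\,\frac{dk}k=\ln T\sum_df(d)\mu(d).
\]
Also $\int_0^\infty\min\{d/k,k/d\}\,dk/k=2$ for every $d$. By \eqref{eq:sparse},
\[
\hat\gamma\,(\Lambda+\ln T)\ge\Big(1-\frac1{2\lambda}\Big)\Big(1-\frac1\lambda\Big)\ln T-2 .
\]
Finally, $0<\ln T=\lambda-3\ln\lambda\le\lambda$. The right side is therefore at least $\ln T-7/2$, and the left side is at most $\hat\gamma(\Lambda+\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The lower bounds follow from Theorem~\ref{th:upper}, Proposition~\ref{pr:profit} and $\pi^{\deg}\le A$. For the upper bounds, let $\Lambda=\ln\Delta$ and take
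\[
r=\lceil\Lambda\rceil,\qquad R=\lceil r^2\ln r\rceil,\qquad m=\lfloor\Lambda/\ln R\rfloor-1 .
\]
These parameters are admissible for large $\Delta$. The degrees of $G(m,r,R)$ lie between $2R$ and $R^{m+1}\le\Delta$, and $n\le2m(r+2)\Delta^2=O(\Delta^2\Lambda^2)$. Moreover,
\[
\frac1m=(2+o(1))\,\ell(\Delta),\qquad \frac{r^2}{R-1}=o(1),\qquad \frac1r=o(\ell(\Delta)).
\]
Theorem~\ref{th:lower}(ii) gives $\gamma\le(2+o(1))\ell(\Delta)$ in every equilibrium of every menu. If $\bar A\ge0$, part (i) gives $\pi^{\deg}\ge A(1-2/r)$, and Proposition~\ref{pr:profit} yields the bound on the profit ratio.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:indep}]
Take $\mu$ from Lemma~\ref{le:discount} with $t=2/5$, extend it by zero to degrees that do not occur, and define $Y_d$ as above. Fix $d$ with $\mu(d)>0$. Let $D_1,\dots,D_d$ be the independent degrees in the definition, and put $q=\sum_s\mathbb E\mu(D_s)$. The total variation bound gives
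\[
\frac35\le U_d\le\prod_s\big(1-\mathbb E\mu(D_s)\big)+\frac1{40}\le e^{-q}+\frac1{40},
\qquad
Y_d\le q+\frac{d}{40\Delta}.
\]
Thus $Y_d\le\ln(40/23)+1/40<3/5$.

Let $x'$ be the profile in which degree $d$ waits with probability $\mu(d)$. Under $x'$, a type of degree $d$ has $W_\tau=Y_d$. For generic $k<1/2$, every profile satisfies $U_\tau\le W_\tau\le W_\tau/(2k)$. Therefore
\[
\hat\gamma\ge\gamma(x^k)\ge\Psi_k(x^k)\ge\Psi_k(x')=\sum_df(d)\mu(d)\Big(1-\frac{Y_d}{2k}\Big).
\]
Letting $k\uparrow1/2$ gives $\hat\gamma\ge\frac25(1-\frac52\hat\gamma)$, that is, $\hat\gamma\ge1/5$.

A perfect matching has nearly independent neighbors. On it, every profile has
\[
\gamma=\frac1{n(n-1)}\sum_{i\ne i'}x_{(i,1)}\big(1-x_{(i',1)}\big)\le\frac n{4(n-1)},
\]
which tends to $1/4$.
\end{proof}

\subsection{Proofs for the Extensions}

\begin{proof}[Proof of Proposition \ref{pr:unbounded}]
Choose $m$ and $r\ge10$ with $1/m+4/r\le\varepsilon$. Use the construction of Section~\ref{sec:construction}, still with $h_j=4rd_j$ and $N=2h_m^2$, but choose the even integers $d_j$ so that $g(d_1)>0$ and
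\[
d_{j+1}>h_j,\qquad g\big(\lceil d_{j+1}/(4r)\rceil\big)>16r^2g(h_j).
\]
This is possible because $g$ is unbounded. Part (i) and Steps 1--3 in the proof of Theorem~\ref{th:lower} do not use the formula $d_j=2R^j$ or the reward schedule, so they still hold.

Let $X$ be the number of an agent's neighbors who wait. In \eqref{eq:adv}, $W_\tau$ is replaced by $\mathbb E_\tau g(X)$, which is at most $g(h_j)$ for a type of degree $h_j$. Step~4 then shows that, if block $j$ is active, every type that waits with positive probability has $\mathbb E_\tau g(X)<2g(h_j)$.

Suppose that a block $l>j$ is also active. At an intact peer of block $l$, we have $\mathbb EX\ge d_l/(2r)$ and $X\le d_l$. Hence $X\ge d_l/(4r)$ there with probability at least $1/(4r)$. Every type of degree $d_l$ thus has
\[
\mathbb E_\tau g(X)\ge\frac{g(\lceil d_l/(4r)\rceil)}{8r^2}>2g(h_j).
\]
None of these types waits, which contradicts $\bar x_l\ge1/r$. So at most one block is active, and Step~2 gives $\gamma\le1/m+4/r$.
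\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:remedy}]
Let $0<\eta\le A$.

\emph{Part (i).} Set $P_0=\bar A+p\eta K/2$ and $P_1=A-\eta/4$. Let exactly the hubs adopt early. With $X$ the number of waiting neighbors, early adoption pays $p\eta(\mathbb E\min\{X,K\}-K/2)$. Waiting pays between $0$ and $p\eta/4$.

A hub has at least $rd_1\ge K$ waiting followers, so early adoption pays her $p\eta K/2>p\eta/4$. An agent of degree $d_j$ has $X=0$ unless she is a peer. So $\mathbb E\min\{X,K\}\le K/(r+1)$, and early adoption gives her a negative payoff. The profile is a strict equilibrium, and Theorem~\ref{th:lower}(i) applies.

\emph{Part (ii).} Set $P_0=\bar A+p\eta$ and $P_1=A-\eta$. The game is finite, so equilibria exist. Fix any one of them, and count payments in the state where the product is good. Let $S_\tau$ be the expected number of payments that type $\tau$ would receive by adopting early. Early adoption pays $p\eta(S_\tau-1)$, and waiting pays between $0$ and $p\eta$. Hence $S_\tau\ge1$ if $x_\tau<1$, and $S_\tau\le2$ if $x_\tau>0$.

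Sum the first inequality over the types of degrees $d_1,\dots,d_m$, with weights $nw_\tau(1-x_\tau)$. The expected number of early adopters among non-hubs is then at most the expected number of payments they receive. Followers are linked only to hubs, so each such payment comes from a sale to a hub or a peer. There are at most $2n/(r+2)$ of these sales. Adding the hubs themselves gives $\beta\le3/(r+2)$.

An agent who waits and remains uninformed has at least $2R$ neighbors. All of them wait, and any one of them would collect the payment for her purchase by switching to early adoption. Therefore
\[
2R\,(1-\beta-\gamma)\le\sum_\tau w_\tau x_\tau S_\tau\le2 .
\]
It follows that $\gamma\ge1-3/(r+2)-1/R\ge1-4/r$.

In both parts, consumers' payoffs are proportional to $\eta$, so the equilibria do not depend on $\eta$. As $\eta\to0$, profit tends to $\bar A\beta+A\gamma$, uniformly over profiles.
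\end{proof}

\end{document}
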